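# When dependent measurement noise can hide targets in visual search

Claude

*Autonomous unpublished manuscript*

## Abstract

Models of perceptual decisions often describe sensory noise by the distribution of each measurement and the correlations between pairs. We ask what this description guarantees in the target detection task of Bhardwaj, Carroll, Ma and Josić (2015). Each measurement error is normal and the covariance is prescribed, but the joint distribution is otherwise arbitrary. With jointly normal errors, an ideal observer detects a fixed fraction of targets almost perfectly in a large display. For measurement correlations strictly between 0 and 1, we show that higher order dependence can prevent this exactly when the ratio, $r$, of noise variance to unshared distractor variance exceeds 1.

For independent distractors, and any measurement correlation in $[0,1)$, we also find the worst-case proportion of correct responses. If the display grows and the fraction of targets is then taken to zero, it converges to $\frac12+\frac1{2\lceil r\rceil}$. The steps of this staircase come from Hardy's uncertainty principle. In the same setting, and at every noise level, dependence can drive performance to chance with $N^\beta$ targets among $N$ stimuli, for some $\beta>1/2$. No jointly normal noise can do so.

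## 1 Introduction

Many perceptual judgments require pooling noisy measurements of a large number of objects. When the errors are independent, pooling eventually removes them. When they are not, part of the noise may imitate the signal, and no amount of pooling helps. In population coding, noise of this kind is called information-limiting (Moreno-Bote et al., 2014).

Bhardwaj et al. (2015) studied dependent noise in visual search. Their observer decides whether targets are present among correlated distractors, using measurements with correlated, jointly normal errors. They found that the two kinds of correlation interact strongly, and remarked that normality, like independence, is open to question. As we explain below, their noise is never information-limiting: a fixed fraction of targets is always detected in the limit of a large display.

Here we ask whether this follows from the statistics that their model specifies. We keep every error exactly normal, and keep the covariance matrix, but allow any joint distribution. Can such noise hide a large number of targets from an observer who knows that distribution, and how often?

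Higher order correlations are known to affect decisions and coding in particular models (Cain and Shea-Brown, 2013; Cayco-Gajic et al., 2014). We treat all joint distributions at once. For a fixed fraction of targets, we determine exactly which parameters allow information-limiting noise. For independent distractors, and a range of correlated ones, we find the worst possible performance in the limit of a small target fraction. It does not fall gradually with the noise level, but takes only the values $1,\frac34,\frac23,\frac58,\dots$

## 2 Model description

We use the stimulus model of Bhardwaj et al. (2015). A display contains $N$ stimuli. Targets are present ($T=1$) or absent ($T=0$) with equal probability. If $T=1$, the set of targets, $L$, is a uniformly chosen subset of size $n$, where $1\le n<N$. If $T=0$, it is empty. We write $\epsilon=n/N$.

Targets have the value 0. Distractors are jointly normal with mean 0, variance $\sigma_s^2>0$ and correlation $\rho_s\in[0,1]$. Thus
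$$
s_i=0\quad(i\in L),\qquad s_i=Z+\sqrt{c_s}\,g_i\quad(i\notin L),\qquad c_s=(1-\rho_s)\sigma_s^2,
$$
where $Z\sim\mathcal N(0,\rho_s\sigma_s^2)$ and the $g_i\sim\mathcal N(0,1)$ are independent of each other and of $(T,L)$.

The observer measures $\mathbf x=\mathbf s+\boldsymbol\xi$, where the noise $\boldsymbol\xi$ is independent of all the variables above. Fix $\sigma_x>0$ and $\rho_x\in[0,1]$, and let $c_x=(1-\rho_x)\sigma_x^2$. We call the noise *admissible* if
$$
\xi_i\sim\mathcal N(0,\sigma_x^2)\ \text{ for all } i,\qquad \operatorname{Cov}(\xi_i,\xi_j)=\rho_x\sigma_x^2\ \text{ for all } i\ne j .
$$
The original model is the special case in which $\boldsymbol\xi$ is jointly normal.

An ideal observer knows all parameters and the joint distribution of $\boldsymbol\xi$. Its performance, or probability of a correct response, is $(1+d)/2$, where $d$ is the total variation distance between the distributions of $\mathbf x$ given $T=0$ and $T=1$. We study the *worst-case performance*
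$$
W(N,n)=\inf_{\text{admissible noise}}\frac{1+d}{2}.
$$
In all limits $N\to\infty$ with $\sigma_s,\sigma_x,\rho_s,\rho_x$ fixed. We set
$$
r=\sigma_x^2/c_s,\qquad k=\lceil r\rceil,
$$
with $r=\infty$ when $\rho_s=1$.

## 3 Results

We begin with jointly normal noise, for comparison. Suppose that $n/N\to K\in(0,1)$. The sample variance of the measurements tends to $c_x+c_s$ when $T=0$, and to $c_x+(1-K)c_s+K(1-K)Z^2$ when $T=1$. These limits differ almost surely, so performance tends to 1 for all parameter values.

With independent distractors, $n/\sqrt N\to\infty$ is enough, whatever the correlation matrix of the jointly normal noise. To see this, let $\Pi$ project onto the eigenvectors of the noise covariance with eigenvalues at most $2\sigma_x^2$. Its rank is at least $N/2$. Given $L$, the statistic $|\Pi\mathbf x|^2$ has variance $O(N)$. Targets lower its conditional mean by $\sigma_s^2\sum_{i\in L}\Pi_{ii}$, which has expectation at least $n\sigma_s^2/2$ and variance $O(n)$. By Chebyshev's inequality, performance tends to 1.

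Both conclusions can fail for admissible noise.

### 3.1 A fixed fraction of targets

**Theorem 1.** *Let $n/N\to K\in(0,1)$. Then $W(N,n)\to1$ in each of the following cases:*
$$
\text{(a) } \sigma_x^2\le(1-\rho_s)\sigma_s^2,\qquad \text{(b) } \rho_x=1,\qquad \text{(c) } \rho_x=0<\rho_s .
$$
*In all other cases there is a constant $c>0$, depending only on $\sigma_s,\sigma_x,\rho_s,\rho_x$, such that $W(N,n)\le1-c$ for all $N>n\ge1$.*

The two parts are proved in Appendices A.3 and B.1.

The second part has a simple explanation. Suppose that the noise contains a *phantom display*, an independent copy of the stimulus that may or may not contain targets. A real display with targets plus a phantom without them looks the same as the reverse. If phantoms are sufficiently rare, they fit under the normal distribution of each error as soon as $\sigma_x^2>c_s$. Case (a) shows that no other mechanism works at a lower noise level.

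The exception (c) arises because uncorrelated errors average to zero. The sample mean then reveals $Z$, and with it the offset at which real targets must appear. The noise cannot anticipate this offset.

Distractor correlations thus have a cost when $0<\rho_x<1$. For the weak noise parameters of Bhardwaj et al., $\sigma_s=15$ and $\sigma_x=4$, information-limiting noise exists exactly when $\rho_s>209/225\approx0.93$. For their strong noise parameters, $\sigma_x=\sigma_s$, it exists exactly when $\rho_s>0$.

### 3.2 The staircase

We next ask how much performance can be lost.

**Theorem 2.** *Let $\rho_s<1$.*

*(a) If $n/N\to K\in(0,1)$, then $\liminf W(N,n)\ge\frac12+\frac1{2k}$.*

*(b) If $r$ is not an integer, there is an $\eta=\eta(r)>0$ such that the same bound holds whenever $n\ge N^{1-\eta}$. It is achieved by a decision rule that depends only on $N$, $\sigma_x$ and $c_s$.*

*(c) If $n/N\to0$, then $\limsup W(N,n)\le\frac12+\frac1{2k}$ under either of the conditions*
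$$
\text{(I) }\ \rho_s=0 \text{ and } \rho_x<1;\qquad
\text{(II) }\ (k-1)\rho_s\sigma_s^2<\rho_x\sigma_x^2\ \text{ and }\ (k-1)c_s<c_x .
$$

Parts (a) and (b) are proved in Appendices A.2 and A.4, and part (c) in Appendices B.2 and C.

Under (I) or (II), for every $r$,
$$
\lim_{K\downarrow0}\,\liminf_{N\to\infty}W(N,\lfloor KN\rfloor)
=\lim_{K\downarrow0}\,\limsup_{N\to\infty}W(N,\lfloor KN\rfloor)
=\frac12+\frac1{2\lceil r\rceil}. \tag{3.1}
$$
Indeed, the lower bound is (a), and if the upper bound failed, a diagonal sequence would contradict (c). If, in addition, $r$ is not an integer, then $W(N,n)$ itself converges to this value whenever $N^{1-\eta}\le n=o(N)$.

For independent distractors, the limit in Eq. (3.1) is 1 for $\sigma_x^2\le\sigma_s^2$. It is $3/4$ for $\sigma_s^2<\sigma_x^2\le2\sigma_s^2$, then $2/3$ up to $3\sigma_s^2$, and so on. It does not depend on $\rho_x\in[0,1)$. Uncorrelated errors can therefore do as much harm as correlated ones.

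**Why there are steps.** Adding a distractor to every error smooths the histogram of the errors, multiplying the modulus of its Fourier transform by $e^{-c_st^2/2}$. Define the *level* of a histogram as the number of such factors in the decay of its transform. In a large display without targets, the level of the measurements is one more than that of the errors. With targets, a fraction of the errors is seen unsmoothed, and the level is unchanged.

By Hardy's uncertainty principle, a histogram with light tails cannot be too smooth. Apart from a boundary case at integer $r$, the level of the errors lies in $\{0,\dots,k-1\}$. The observer must therefore distinguish a variable $J$ with these values from $J+1$. This is hardest when $J$ is uniform, and then $d=1/k$.

### 3.3 Fewer targets

Weak noise cannot hide a fixed fraction of targets. However, it can always hide polynomially more than jointly normal noise can. Define
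$$
\beta(r)=\frac12+\frac{\log\frac{2+r}{2-r}}{2\log\frac{(2+r)^2}{r(2-r)}}\quad(0<r\le1),\qquad
\beta(r)=1-\frac1{2\lceil r\rceil}\quad(r>1).
$$
Note that $\beta(r)>1/2$ for every $r>0$.

**Theorem 3.** *Let $\rho_s=0$ and $\rho_x<1$. If $n\le N^{\beta}$ for a fixed $\beta<\beta(r)$, then $W(N,n)\to1/2$.*

The proof is in Appendix C. As an example, take independent distractors, $\sigma_x=\sigma_s$ and $n=\lfloor N^{0.7}\rfloor$. Performance tends to 1 under every jointly normal noise. Since $\beta(1)=3/4$, it tends to chance under some noise with normal, uncorrelated errors.

## 4 Discussion

We have shown that the distributions of single errors and their correlations guarantee perfect detection of a fixed fraction of targets in exactly three cases. In all others, the guarantee provided by the jointly normal model depends on assumptions about higher order statistics.

Several of the ideas we use have appeared in other settings. Hu et al. (2014) optimized coding performance over pairwise correlations, and asked for a similarly general theory of higher order correlations. Noise that imitates the signal is the mechanism identified by Moreno-Bote et al. (2014). Uncertain noise power can prevent detection at any sample size (Tandra and Sahai, 2008), and randomizing it hides transmissions in covert communication (Sobers et al., 2017). Our randomization over levels adapts that idea. The high frequency decay of an empirical characteristic function has been used to identify a normal component by Butucea and Matias (2005), Jin and Cai (2007), and Cai and Jin (2010). The detection of sparse changes in variance among independent observations was studied by Cai et al. (2011) and Arias-Castro and Huang (2018). To our knowledge, the threshold and staircase that result from normal marginals under arbitrary dependence are new.

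Our analysis has limitations. The noise distributions we construct depend on the task, including $N$ and $n$, and we do not suggest that they occur in cortex. The results on the staircase are asymptotic, and the exponent $\eta$ given by our proof is small. We have not determined the analogue of Eq. (3.1) for all correlated distractors. We also do not claim that $\beta(r)$ is optimal. How worst-case performance rises from chance to the staircase between $N^{\beta(r)}$ and $N^{1-\eta}$ targets remains open.

## Appendix A Lower bounds on performance

We write $\gamma_v$ for $\mathcal N(0,v)$ and its density, with $\gamma_0=\delta_0$, and $\hat\nu(t)=\int e^{itx}\,d\nu(x)$. In this appendix, when $\rho_s<1$, we choose units so that $c_s=1$ and $\sigma_x^2=r$. We use the following result.

**Hardy's theorem** (Hardy, 1933). *Let $f$ be integrable. If $f(x)=O(|x|^me^{-x^2/(2v)})$ and $\hat f(t)=O(|t|^me^{-vt^2/2})$ at infinity, for some $m\ge 0$ and $v>0$, then $f$ is a polynomial times $\gamma_v$.*

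### A.1 Histograms

Let $\mu_N$ and $\pi_N$ be the empirical distributions of the $\xi_i$ and the $x_i$. Set
$$
f_0(t)=e^{itZ-c_st^2/2},\qquad f_1(t)=(1-\epsilon)f_0(t)+\epsilon .
$$
For either value of $T$ and every real $t$,
$$
\mathbb E\,|\hat\pi_N(t)-\hat\mu_N(t)f_T(t)|^2\le 5/N. \tag{A.1}
$$
Indeed, given $(\boldsymbol\xi,Z,L)$, the variable $\hat\pi_N(t)$ has variance at most $1/N$ and mean
$$
\hat\mu_N(t)f_0(t)+(1-f_0(t))\,N^{-1}\sum_{j\in L}e^{it\xi_j}.
$$
When $T=1$, the last sum is a sample without replacement. Given $\boldsymbol\xi$, it has mean $n\hat\mu_N(t)$ and variance at most $n$. This gives Eq. (A.1).

Now let $n/N\to K\in(0,1)$, and take any sequence of admissible noise distributions. The mean measures of $\mu_N$ and $\pi_N$ are tight, and hence so are the laws of these random measures. Every subsequence therefore has a further subsequence along which $(\mu_N,Z,\pi_N)$ converges in law, for both values of $T$.

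The limit $\mu$ of $\mu_N$ is independent of $Z$, has the same law for both values of $T$, and satisfies $\mathbb E\mu=\gamma_{\sigma_x^2}$. By Eq. (A.1), applied at rational $t$, the limit of $\pi_N$ is
$$
\pi^0=\mu*\mathcal N(Z,c_s)\quad\text{or}\quad\pi^1=\mu*H_Z,\qquad H_z=(1-K)\mathcal N(z,c_s)+K\delta_0 .
$$
Let $P_T$ be the law of $\pi^T$. Total variation cannot increase when we pass to a statistic, and it is lower semicontinuous under weak convergence. To bound $\liminf d$ from below, it thus suffices to bound the distance between $P_0$ and $P_1$.

We also note that, almost surely,
$$
M=\int \frac{e^{x^2/(2\sigma_x^2)}}{1+x^2}\,d\mu(x)<\infty, \tag{A.2}
$$
since $\mathbb EM<\infty$. In particular, $\hat\mu$ is an entire function.

### A.2 Proof of Theorem 2(a)

Define the level $\ell(\nu)$ of a probability measure as the supremum of the integers $j\ge0$ for which $e^{jt^2/2}\hat\nu(t)$ is bounded on $\mathbb R$. Since $\hat H_z(t)\to K>0$ as $|t|\to\infty$,
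$$
\ell(\pi^0)=\ell(\mu)+1,\qquad \ell(\pi^1)=\ell(\mu).
$$

We claim that, almost surely,
$$
\ell(\mu)\ge k\quad\Longrightarrow\quad r=k\ \text{ and }\ \mu=\gamma_k. \tag{A.3}
$$
By Eq. (A.2), the density $f=\mu*\gamma_1$ satisfies
$$
f(y)\le M\sup_x\,(1+x^2)e^{-x^2/(2r)-(y-x)^2/2}\le CM(1+y^2)e^{-y^2/(2(1+r))}.
$$
If $\ell(\mu)\ge k$, then also $\hat f(t)=O(e^{-(1+r)t^2/2})$. Hardy's theorem gives $\hat\mu(t)=Q(t)e^{-rt^2/2}$ for a polynomial $Q$ with $Q(0)=1$. Since $Q(t)e^{(k-r)t^2/2}$ is bounded, $k=r$ and $Q=1$. This proves the claim.

Let $p_j=\mathbb P(\ell(\mu)\ge j)$ and $A_j=\{\nu:\ell(\nu)\ge j\}$. Then
$$
\sum_{j=1}^k\,[P_0(A_j)-P_1(A_j)]=\sum_{j=1}^k(p_{j-1}-p_j)=1-p_k. \tag{A.4}
$$
It suffices to find $k$ sets for which this sum equals 1, since one of its terms is then at least $1/k$. If $r$ is not an integer, Eq. (A.3) gives $p_k=0$, and we are done. Two cases remain.

**Integer $r$, independent distractors.** Here $Z=0$. For $0\le i\le k$, let
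$$
\mu^{(i)}=\gamma_{k-i}*H_0^{*i},\qquad q_i=\mathbb P(\mu=\mu^{(i)}).
$$
By Eq. (A.3), $q_0=p_k$. Also $q_k=0$, because $\mu^{(k)}$ has an atom at 0, while $\mathbb E\mu(\{0\})=0$.

For $1\le i\le k$, the measure $\mu^{(i)}*\gamma_1=\mu^{(i-1)}*H_0$ has level $k-i+1$. Since $\hat\gamma_1$ and $\hat H_0$ have no real zeros, it has probability $q_i$ under $P_0$ and $q_{i-1}$ under $P_1$. Remove it from $A_{k-i+1}$, for each $i$. The sum in Eq. (A.4) increases by $\sum_i(q_{i-1}-q_i)=p_k$, as required.

**Integer $r$, correlated distractors.** Remove the family $F=\{\gamma_k*H_z:z\in\mathbb R\}$ from $A_k$. By Eq. (A.3), this reduces the probability of that set under $P_1$ from $p_k$ to 0.

On the other hand, $\pi^0\in F$ requires that $e^{itZ}\hat\mu(t)e^{(k-1)t^2/2}\to K$ as $t\to\infty$. Given $\mu$, at most one value of $Z$ has this property. Since $Z$ has a density, $P_0(F)=0$. The sum again increases by $p_k$. ∎

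### A.3 Perfect performance in Theorem 1

Case (a) is Theorem 2(a) with $k=1$.

In case (b) all errors are equal, so $\mathbf x$ and $\mathbf s$ have the same number of distinct entries. If $\rho_s<1$, this number is almost surely $N$ without targets and $N-n+1$ with them. If $\rho_s=1$, it is 1 or 2, respectively. It therefore determines $T$ once $n\ge2$.

In case (c) the average error has variance $\sigma_x^2/N$. Let $\bar x$ be the sample mean of the measurements. Along the subsequences of Appendix A.1, the pair $(\pi_N,\bar x)$ converges in law to $(\pi^0,Z)$ when $T=0$, and to $(\pi^1,(1-K)Z)$ when $T=1$. We show that these limits are mutually singular.

For real $z\neq0$, choose measurably a complex root $\zeta(z)$ of
$$
iz\zeta-c_s\zeta^2/2=\log\frac K{1-K}+i\pi .
$$
Then $\hat H_z(\zeta(z))=0$. The root is nonzero and so determines $z$, which makes $\zeta$ injective. Consider the set of pairs $(\nu,y)$ such that
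$$
\hat\nu\big(\zeta(y/(1-K))\big)=0 .
$$
It has limiting probability 1 when $T=1$. When $T=0$, membership requires $\zeta(Z/(1-K))$ to be one of the countably many zeros of $\hat\mu$. This has probability 0, since $Z$ has a density and is independent of $\mu$. ∎

### A.4 Proof of Theorem 2(b)

A finite display reveals only a bounded range of frequencies. We therefore need a local version of Hardy's theorem. Its proof adapts the classical Phragmén–Lindelöf argument.

**Lemma 1.** *Let $0<q<k$. There is a $\Lambda>1$ such that $u(0)<0$ for every subharmonic function $u$ on $\mathbb C$ satisfying*
$$
u(z)\le k+\tfrac q2(\operatorname{Im}z)^2\quad(z\in\mathbb C),\qquad u(t)\le k-\tfrac k2t^2\quad(-\Lambda\le t\le\Lambda).
$$

*Proof.* Let $B=2\pi k$. Choose $\alpha\in(\pi/4,\pi/2)$ so close to $\pi/2$ that $-\frac k2\cos2\alpha-B\sin2\alpha\ge q/2$. Choose $p\in(2,\pi/\alpha)$, and set $C=(k+B)/\cos(p\alpha/2)$. Finally, choose $\Lambda>1$ with $C\Lambda^{2-p}\le k/4$. The function
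$$
h(Re^{i\phi})=k-R^2\left(\tfrac k2\cos2\phi+B\sin2\phi\right)+C\Lambda^{2-p}R^p\cos\big(p(\phi-\alpha/2)\big)
$$
is harmonic in the sector $0<R<\Lambda$, $0<\phi<\alpha$, and its last term is nonnegative there. It is at least $k-kR^2/2$ on $\phi=0$, at least $k+qR^2/2$ on $\phi=\alpha$, and at least $k+k\Lambda^2/2$ on $R=\Lambda$. By the maximum principle, $u\le h$ in the sector.

Hence $u(e^{i\phi})\le 7k/4-B\sin2\phi$ for $0\le\phi\le\pi/4$. On the rest of the quarter circle, $u\le7k/4$ by assumption. The average of $u$ over the quarter circle is thus at most $7k/4-B/\pi<0$. Reflection gives the same bound in the other quadrants, and $u(0)$ is at most the average over the unit circle. ∎

**The decision rule.** Fix $q\in(r,k)$, take $\Lambda$ from Lemma 1, and set
$$
\eta=\frac1{8(1+k\Lambda^2)},\qquad \Delta=N^{-1/4},\qquad t_0=\sqrt{2\log(2N^\eta)} .
$$
Let $\Gamma$ be a grid in $[t_0,\Lambda t_0]$ that includes both endpoints, has gaps at most $\Delta$, and has $O(t_0/\Delta)$ points. Define
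$$
\theta(t)=2N^\eta e^{-t^2/2}=e^{-(t^2-t_0^2)/2},\qquad a_j(t)=\theta(t)^j+4jN^\eta\Delta,
$$
and the events
$$
B_j=\{|\hat\pi_N(t)|\le e^{-t^2/2}a_j(t)+\Delta\text{ on }\Gamma\},\qquad E_j=\{|\hat\mu_N(t)|\le a_j(t)\text{ on }\Gamma\}.
$$
The observer picks $j$ uniformly from $\{0,\dots,k-1\}$ and reports "absent" exactly when $B_j$ occurs.

**Its performance.** All estimates below are uniform over admissible noise. By Eq. (A.1) and a union bound, $|\hat\pi_N-\hat\mu_Nf_T|\le\Delta$ on $\Gamma$ with probability $1-O(t_0N^{-1/4})$. Suppose that this holds.

If $T=0$, then $E_j$ implies $B_j$. If $T=1$, then $|f_1(t)|\ge\epsilon-e^{-t^2/2}\ge N^{-\eta}/2$ on $\Gamma$. In that case $B_j$ implies
$$
|\hat\mu_N|\le\theta a_j+4N^\eta\Delta\le a_{j+1}\quad\text{on }\Gamma,
$$
which is $E_{j+1}$. The events $E_j$ are independent of $T$, and $E_0$ always occurs. Performance is therefore at least
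$$
\frac12+\frac1{2k}\sum_{j=0}^{k-1}[\mathbb P(E_j)-\mathbb P(E_{j+1})]-o(1)=\frac12+\frac{1-\mathbb P(E_k)}{2k}-o(1).
$$

It remains to show that $\mathbb P(E_k)\to0$. Since $\mathbb E\mu_N=\gamma_r$ and $t_0\to\infty$, Markov's inequality shows that, with probability tending to 1,
$$
\int e^{x^2/(2q)}\,d\mu_N\le t_0\qquad\text{and}\qquad\int|x|\,d\mu_N\le t_0 .
$$
On this event, $|\hat\mu_N(z)|\le t_0e^{q(\operatorname{Im}z)^2/2}$, and $\hat\mu_N$ is $t_0$-Lipschitz on $\mathbb R$.

Suppose that $E_k$ also occurs. For $t\in[t_0,\Lambda t_0]$, comparison with the nearest grid point at or to the right of $t$ gives
$$
|\hat\mu_N(t)|\le\theta(t)^k+(4kN^\eta+t_0)\Delta\le2\theta(t)^k .
$$
The last inequality holds for large $N$, because $\theta(t)^k\ge(2N^\eta)^{-k\Lambda^2}$ and $\eta(1+k\Lambda^2)=1/8$. The bound $2\theta^k$ is trivial on $[0,t_0]$, and extends to negative $t$ by symmetry.

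Thus, for large $N$, the function $u(z)=t_0^{-2}\log|\hat\mu_N(t_0z)|$ satisfies the assumptions of Lemma 1. But $u(0)=0$, a contradiction. ∎

## Appendix B Noise made of phantom displays

We repeatedly use the fact that $d$ is a convex function of the noise distribution.

This allows us to correct marginals. Suppose that a noise distribution $Q$ gives distance $d_Q$, that all its marginals have density $f$, and that $pf\le\gamma_{\sigma_x^2}$ for some $p\in(0,1)$. Use $Q$ with probability $p$, and otherwise use any errors with marginal density
$$
h=(\gamma_{\sigma_x^2}-pf)/(1-p).
$$
We call this a *completion* of $Q$. Its marginals are exactly $\gamma_{\sigma_x^2}$, and
$$
d\le p\,d_Q+1-p. \tag{B.1}
$$

### B.1 Limited performance in Theorem 1

Assume that none of (a)–(c) holds, and choose $0<v<\sigma_x^2-c_s$. Let $\mathbf s'$ be an independent display, with its own fair coin $T'$, and with its shared component $Z'$ conditioned on $|Z'|\le1$. Let $Q$ be the law of $\mathbf s'+\sqrt v\,\mathbf g'$, where $\mathbf g'$ is an independent standard normal vector.

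Given $|Z|\le1$, the measurements have the same law for $(T,T')=(0,1)$ and $(1,0)$. Hence
$$
d_Q\le1-\tfrac12\mathbb P(|Z|\le1).
$$

The marginal $f$ of $Q$ is a symmetric mixture of $\gamma_v$ and densities $\mathcal N(z,v+c_s)$ with $|z|\le1$. Thus $f\le C\gamma_{\sigma_x^2}$, with $C$ independent of $N$ and $n$, and its variance, $V$, is at most $\sigma_x^2+1$. Distinct errors have a common covariance $\kappa\in[0,1]$, and $\kappa=0$ if $\rho_s=0$.

Complete $Q$ either with independent draws from $h$, or with a single draw shared by all errors. Mixtures of these two completions give every covariance in
$$
[\,p\kappa,\ p\kappa+\sigma_x^2-pV\,].
$$
We have $\rho_x<1$, and either $\rho_x>0$ or $\kappa=0$. This interval therefore contains $\rho_x\sigma_x^2$ for a sufficiently small $p>0$ that does not depend on $N$ or $n$. Eq. (B.1) completes the proof. ∎

### B.2 Theorem 2(c) under condition (II)

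The case $k=1$ is trivial, so let $m=k-1\ge1$. Adding the inequalities in (II) gives $v=\sigma_x^2-m\sigma_s^2>0$.

Choose $J$ uniformly from $\{0,\dots,m\}$. Add $m$ independent displays, exactly $J$ of which contain targets, and an independent centered normal vector with variances $v$ and covariances $a\in[0,v]$. Let $Q$ be the law of this sum. The law of $\mathbf x$ depends on $(T,J)$ only through $T+J$, so $d_Q\le1/k$.

The marginal $f$ is a mixture of the densities $\gamma_{\sigma_x^2-i\sigma_s^2}$, $0\le i\le m$. It does not depend on $a$, and the terms with $i\ge1$ have total weight at most $m\epsilon$. Hence $f\le(1+C\epsilon)\gamma_{\sigma_x^2}$.

Complete $Q$ with independent errors and $p=1/(1+C\epsilon)$. Then $d\le1/k+O(\epsilon)$, and the covariance is
$$
p\,\big(a+m\rho_s\sigma_s^2+O(\epsilon)\big),
$$
with an error term that does not depend on $a$. Condition (II) states that $0<\rho_x\sigma_x^2-m\rho_s\sigma_s^2<v$. For small $\epsilon$ we can therefore choose $a$ so that the noise is admissible. ∎

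## Appendix C Independent distractors

Here we prove Theorem 2(c) under condition (I), and Theorem 3. We assume that $\rho_s=0$, $\rho_x<1$ and $\epsilon\to0$, and choose units so that $\sigma_s=1$. Write
$$
H=(1-\epsilon)\gamma_1+\epsilon\delta_0,\qquad \|f\|^2=\int\frac{|f(x)|^2}{\gamma_{1+r}(x)}\,dx .
$$

### C.1 Reduction to one dimension

Call a probability density $w$ *trigonometric* if $w/\gamma_r$ is a strictly positive, periodic trigonometric polynomial. Such a density satisfies $c\gamma_r\le w\le C\gamma_r$ for positive constants $c$ and $C$.

A *ladder of length $m$* over $w$ consists of probability densities $w_0,\dots,w_m$, defined for large $N$, such that
$$
\max_j\sup_x\frac{|w_j(x)-w(x)|}{\gamma_r(x)}\to0,\qquad \sqrt N\,\max_{j<m}\|w_{j+1}*\gamma_1-w_j*H\|\to0. \tag{C.1}
$$

**Lemma 2.** *Fix $m\ge1$. If every trigonometric density has a ladder of length $m$, then*
$$
\limsup W(N,n)\le\frac12+\frac1{2(m+1)}.
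$$

*Proof.* Given a ladder over $w$, choose $J$ uniformly from $\{0,\dots,m\}$ and draw the errors independently from $w_J$. Call this noise $Q_w$.

*The distance under $Q_w$.* Fix $J=j$. Let $M_l$ be the law of $\mathbf x$ with $l$ uniformly placed targets, so that $M_0=(w_j*\gamma_1)^{\otimes N}$. By Eq. (C.1), $w_j\le C\gamma_r$ and $w_j*\gamma_1\ge c\gamma_{1+r}$ for large $N$. Hence
$$
\chi^2=\int\frac{(w_j-w_j*\gamma_1)^2}{w_j*\gamma_1}
$$
is bounded.

To compare $M_l$ with $M_{l+b}$, reveal the positions of $l$ targets. This can only increase the distance. It leaves the problem of distinguishing 0 from $b$ targets among $N'=N-l$ positions. If $S,S'$ are independent uniform $b$-subsets of those positions, the likelihood ratio has second moment
$$
\mathbb E(1+\chi^2)^{|S\cap S'|}\le\sum_{i=0}^b\binom bi\left(\frac{\chi^2b}{N'}\right)^i\le e^{\chi^2b^2/N'} .
$$
Thus the distance between $M_n$ and $M_{n'}$ tends to 0, uniformly over $|n'-n|\le\epsilon^{1/4}\sqrt N$.

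A $\operatorname{Binomial}(N,\epsilon)$ variable $n'$ lies in this range with probability at least $1-\sqrt\epsilon$. Averaging $M_{n'}$ over this variable gives $(w_j*H)^{\otimes N}$, which is therefore within $o(1)$ of $M_n$.

For $j<m$, Eq. (C.1) shows that the chi-square divergence of $w_j*H$ from $w_{j+1}*\gamma_1$ is $o(1/N)$. Their $N$-fold products are then at distance $o(1)$. Consequently, so are the laws of $\mathbf x$ given $(T,J)=(1,j)$ and $(0,j+1)$. Under $Q_w$ we obtain
$$
d\le\frac1{m+1}+o(1). \tag{C.2}
$$

*Uncorrelated noise.* Take $w=\gamma_r$, and replace each $w_j$ by its even part. This preserves Eq. (C.1). The marginal of $Q_w$ is at most $(1+o(1))\gamma_r$, so we can complete it with independent errors and $p\to1$. The result has marginals $\gamma_r$ and satisfies Eq. (C.2). Its errors are conditionally independent with even densities, so they are uncorrelated.

*Strongly correlated noise.* Let $X\sim\gamma_r$ and, given $X$, let $Y\sim\operatorname{Binomial}(M,\frac12+\frac14\sin\omega X)$, where $M$ is a positive integer. The finitely many conditional densities $w^y$ of $X$ given $Y=y$ are trigonometric, and their average is $\gamma_r$. Estimating $X$ by $(4Y/M-2)/\omega$ shows that
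$$
\mathbb E\operatorname{Var}(X\mid Y)\le\mathbb E\left(X-\frac{\sin\omega X}\omega\right)^2+\frac4{M\omega^2}.
$$
Fix a small $\omega>0$, and then a large $M$, so that $\operatorname{Var}(\mathbb E[X\mid Y])>\rho_xr$.

Now draw $Y$, use the noise $Q_{w^Y}$, and complete this mixture with independent errors and $p\to1$. The result has marginals $\gamma_r$ and satisfies Eq. (C.2). Its errors are conditionally independent and identically distributed, so their covariance is the expected square of their conditional mean. By Eq. (C.1), this is at least $\operatorname{Var}(\mathbb E[X\mid Y])-o(1)$, which exceeds $\rho_xr$ for large $N$.

A suitable mixture of the uncorrelated and strongly correlated noise has covariance exactly $\rho_xr$. It is admissible and, by convexity, satisfies Eq. (C.2). ∎

### C.2 Construction of the ladders

Fix a trigonometric density $w$. Since $\gamma_r(x)e^{i\omega x}$ is a constant multiple of $\gamma_r(x-ir\omega)$, we can write $w$ as a finite sum $\sum_l\alpha_l\gamma_r(x-ir\omega_l)$. For complex $v$ with $\operatorname{Re}v>0$, define
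$$
w^{[v]}(x)=\sum_l\alpha_l\,\gamma_v(x-ir\omega_l).
$$
This function is analytic in $v$ and has Fourier transform $\hat w(t)e^{(r-v)t^2/2}$. Therefore it has integral 1, is real for real $v$, and satisfies
$$
w^{[r]}=w,\qquad w^{[v]}*\gamma_1=w^{[v+1]}.
$$
Locally uniformly in $v$, we have $|w^{[v]}(x)|\le C\exp\big(C|x|-\tfrac12x^2\operatorname{Re}(1/v)\big)$. It follows that
$$
|w^{[v]}|\le C\gamma_r\ \text{ for } \left|v-\tfrac r2\right|<\tfrac r2,\qquad \|w^{[v]}\|\le C\ \text{ for } |v-(1+r)|<1+r, \tag{C.3}
$$
with constants that are uniform on compact subsets of these discs.

Let $\nu_0=w$, let $\nu_1,\dots,\nu_I$ be real functions with integral 0, and put $\nu_{I+1}=0$. Our ladders have the form
$$
w_j=\sum_{i=0}^I\binom ji\epsilon^i\nu_i .
$$
These functions have integral 1. They are positive for large $N$ whenever the first condition in Eq. (C.1) holds. Pascal's rule gives
$$
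w_{j+1}*\gamma_1-w_j*H=\sum_{i=0}^I\binom ji\epsilon^{i+1}\big[(\nu_{i+1}+\nu_i)*\gamma_1-\nu_i\big]. \tag{C.4}
$$

**Strong noise, $r>1$.** Take $I=k-1<r$ and
$$
\nu_i=\sum_{l=0}^i\binom il(-1)^{i-l}w^{[r-l]},\qquad 1\le i\le I .
$$
These functions have integral 0, and $|\nu_i|\le C\gamma_r$ by Eq. (C.3) and the bound on $w$. The first condition in Eq. (C.1) follows.

All brackets in Eq. (C.4) with $i<I$ vanish, leaving
$$
\binom j{k-1}\epsilon^k\,(\nu_I*\gamma_1-\nu_I).
$$
This is zero for $j<k-1$, so we have a ladder of length $k-1$ whenever $\epsilon\to0$. By Lemma 2, Theorem 2(c) holds under (I), the case $k=1$ being trivial.

If $\sqrt N\epsilon^k\to0$, we have ladders of every fixed length $m$. Letting $m\to\infty$ in Lemma 2 proves Theorem 3 for $r>1$.

**Weak noise, $r\le1$.** Now $w^{[r-1]}$ is not defined, and we replace it by a Taylor polynomial. Let $u_l$ be the Taylor coefficients of $v\mapsto w^{[v]}$ at $r/2$. They are real, $\int u_0=1$, and $\int u_l=0$ for $l\ge1$. The Taylor coefficients at $1+r/2$ are $u_l*\gamma_1$.

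Set $R=1-r/2$, and choose radii
$$
0<R_1<r/2\le R<R_2<1+r/2 .
$$
Cauchy's formula and Eq. (C.3) give $|u_l|\le CR_1^{-l}\gamma_r$ and $\|u_l*\gamma_1\|\le CR_2^{-l}$. Evaluating the second Taylor series at $v=r$ gives $w=\sum_l(-R)^l\,u_l*\gamma_1$.

Let $a=\log(R/R_1)>0$ and $b=\log(R_2/R)>0$. The function $\lambda=\sum_{l\le D}(-R)^lu_l$ then has integral 1 and satisfies
$$
|\lambda|\le Ce^{aD}\gamma_r,\qquad \|\lambda*\gamma_1-w\|\le Ce^{-bD}.
$$
Take $I=1$, $\nu_1=\lambda-w$, and $D=\lfloor\log(1/\epsilon)/(a+b)\rfloor$. For each fixed $j$,
$$
|w_j-w|\le C\epsilon^{b/(a+b)}\gamma_r,
$$
and Eq. (C.4) gives
$$
\|w_{j+1}*\gamma_1-w_j*H\|\le C(\epsilon e^{-bD}+\epsilon^2e^{aD})=O\big(\epsilon^{(a+2b)/(a+b)}\big).
$$
When $\epsilon\le N^{\beta-1}$, we therefore have ladders of every fixed length provided that
$$
\beta<\frac12+\frac b{2(a+2b)} .
$$
As $R_1\uparrow r/2$ and $R_2\uparrow1+r/2$, the right side tends to $\beta(r)$. Applying Lemma 2 and letting $m\to\infty$ completes the proof of Theorem 3. ∎

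## References

Arias-Castro, E. and Huang, R. (2018). The sparse variance contamination model. arXiv:1807.10785.

Bhardwaj, M., Carroll, S., Ma, W. J., and Josić, K. (2015). Visual decisions in the presence of measurement and stimulus correlations. arXiv:1503.01216.

Butucea, C. and Matias, C. (2005). Minimax estimation of the noise level and of the deconvolution density in a semiparametric convolution model. *Bernoulli*, 11:309–340.

Cai, T. T., Jeng, X. J., and Jin, J. (2011). Optimal detection of heterogeneous and heteroscedastic mixtures. *J. R. Stat. Soc. B*, 73:629–662.

Cai, T. T. and Jin, J. (2010). Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. *Ann. Statist.*, 38:100–145.

Cain, N. and Shea-Brown, E. (2013). Impact of correlated neural activity on decision-making performance. *Neural Computation*, 25:289–327.

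Cayco-Gajic, N. A., Zylberberg, J., and Shea-Brown, E. (2014). Impact of triplet correlations on neural population codes. arXiv:1412.0363.

Hardy, G. H. (1933). A theorem concerning Fourier transforms. *J. London Math. Soc.*, 8:227–231.

Hu, Y., Zylberberg, J., and Shea-Brown, E. (2014). The sign rule and beyond: boundary effects, flexibility, and noise correlations in neural population codes. *PLoS Comput. Biol.*, 10:e1003469.

Jin, J. and Cai, T. T. (2007). Estimating the null and the proportion of nonnull effects in large-scale multiple comparisons. *J. Amer. Statist. Assoc.*, 102:495–506.

Moreno-Bote, R., Beck, J., Kanitscheider, I., Pitkow, X., Latham, P., and Pouget, A. (2014). Information-limiting correlations. *Nature Neuroscience*, 17:1410–1417.

Sobers, T. V., Bash, B. A., Guha, S., Towsley, D., and Goeckel, D. (2017). Covert communication in the presence of an uninformed jammer. *IEEE Trans. Wireless Commun.*, 16:6193–6206.

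Tandra, R. and Sahai, A. (2008). SNR walls for signal detection. *IEEE J. Sel. Top. Signal Process.*, 2:4–17.
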